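# ROUNDING THE COLUMN GENERATION BOUND FOR ASYMMETRIC METRIC MULTIPLE-DEPOT VEHICLE SCHEDULING WITHIN O(log² m) IN COST AND FLEET SIZE

Claude

*Autonomous unpublished manuscript*

We study the worst case of the column generation bound for vehicle scheduling with $m$ depots, when compatibility of trips is transitive and the costs, which may be asymmetric, satisfy the triangle inequality. We give a randomized polynomial algorithm whose schedule costs $O(\log^2 m)$ times the bound and exceeds each depot capacity by a factor of at most $O(\log^2 m)$. Neither factor depends on the number of trips. With unlimited fleets this bounds the integrality gap by $O(\log^2 m)$, whereas standard rounding gives $O(\min\{m,\log n\})$ for $n$ trips. In the same setting we show that the gap can be $\Omega(\log m)$, that approximation within a small multiple of $\log m$ is NP-hard, and that the additive bound can be too low by a factor arbitrarily close to $m$.

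---

In the multiple-depot vehicle scheduling problem (**MDVSP**), $n$ timetabled trips must be performed by vehicles housed in $m$ depots, depot $k$ having $r_k$ vehicles. A vehicle leaves its depot, performs a sequence of compatible trips, and goes back to the same depot. The total cost is to be minimized. The problem is a network flow problem for $m=1$ and is NP-hard for $m\ge2$ (Bertossi, Carraresi and Gallo 1987).

Carpaneto et al. (1989) solved it with an additive bound built from assignment and shortest path relaxations. Ribeiro and Soumis (1994) proved that the linear relaxation of the set partitioning formulation, computed by column generation, is at least as strong. On their basic test problems its average gap was below 0.001%. They attributed this in part to the fact that pairwise compatible trips can always share a vehicle. They also analyzed the worst case of the assignment and additive bounds, but not that of the column generation bound. The same relaxation underlies the later exact methods of Löbel (1997) and Hadjar, Marcotte and Soumis (2006).

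For asymmetric costs obeying the triangle inequality, we know of only two guarantees for this relaxation, both standard. With unlimited fleets, greedy set covering loses a factor $1+\ln n$ (Chvátal 1979). Alternatively, one can give each trip to a depot that serves at least $1/m$ of it and solve $m$ flow problems, which loses a factor $m$ in cost and in fleet size.

In this paper we replace the factor $m$ by $O(\log^2m)$, in both cost and fleet size. We also show that a factor $\Omega(\log m)$ in cost is unavoidable, even with unlimited fleets. The additive bound can lose a factor close to $m$ under the same assumptions, so the worst cases of the two bounds are very far apart. A purely combinatorial consequence is an approximate version of the theorem of Dilworth (1950) for chains that must lie in one of $m$ convex sets.

Sampling columns and repairing what is left is a familiar method in routing (see Böhm et al. 2025). Here it cannot be applied directly. The columns may meet in so many combinations that every small sample misses a large set of simultaneous trips. We therefore reroute the columns first, so that each follows any chain of a reference partition at most once. After this there are few essentially different cuts in the timetable, and a union bound over them involves $m$ but not $n$.

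Several ingredients have precedents. Reference paths were used for asymmetric traveling salesman paths by Feige and Singh (2007) and by Christalla and Traub (2026). The latter obtain an $O(k)$-approximation in time $n^{O(k)}$ for $k$ prescribed pairs of endpoints, and a constant factor for multiple depots without a timetable. Improving set covering bounds by counting distinct constraints goes back to Brönnimann and Goodrich (1995), and Balogh, Mycroft and Treglown (2014) bound the width of a random subset of a poset by counting containers for antichains. Our counting argument borrows the random order technique of Haussler (1995) and Radhakrishnan (1997). The hardness proof uses the covering gadget of Lund and Yannakakis (1994), sparsified in the spirit of Trevisan (2001).

The paper is organized as follows. Section 1 fixes the model, and Section 2 reduces it to trips of comparable cost. Sections 3 and 4 contain the rerouting and sampling arguments. Section 5 combines them into the algorithm. The lower bounds are proved in Section 6, and Section 7 lists what remains open.

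## 1. MODEL FORMULATION AND CHAIN COVERS

Let $N=\{1,\dots,n\}$ be the set of trips, and write $j\prec j'$ if a vehicle can perform $j'$ after $j$. Node $n+k$ represents depot $k$. There is an arc $(j,j')$ whenever $j\prec j'$, and there are arcs $(n+k,j)$ and $(j,n+k)$ for every depot and trip. Arc costs are nonnegative rationals. Throughout, $m\ge2$, and we make two assumptions.

- **Transitivity.** The relation $\prec$ is a strict partial order.
- **Triangle inequality.** We have $c_{xz}\le c_{xy}+c_{yz}$ whenever these three arcs exist. Any of the three nodes may be a depot.

Symmetry is not assumed. Both assumptions hold if vehicles use shortest paths in a directed street network, the length of each trip is charged to the arcs entering it, and each vehicle has a fixed cost.

A *chain* is a nonempty sequence $C=(j_1\prec\dots\prec j_h)$. Its *length* is $\ell(C)=c_{j_1j_2}+\dots+c_{j_{h-1}j_h}$, and an *interval* of $C$ is a run of consecutive trips of $C$. A *duty* $p$ is a chain together with a depot $k$, and it costs
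$$c_p=c_{n+k,j_1}+\ell(p)+c_{j_h,n+k}.$$
Let $\Omega_k$ be the set of duties of depot $k$. A *schedule* is a set of duties that partitions $N$, and it is *feasible* if it has at most $r_k$ duties in each $\Omega_k$. We write $v(\mathbf P)$ for the optimal value of problem **P**. The column generation bound is the value of the following problem.

**Problem LP**

$$\text{Minimize }\sum_p c_py_p\quad\text{subject to}\quad \sum_{p\ni j}y_p=1\ \ (j\in N),\qquad \sum_{p\in\Omega_k}y_p\le r_k\ \ (1\le k\le m),\qquad y\ge0.$$

This problem is equivalent to a multicommodity flow problem of polynomial size (Ribeiro and Soumis 1994, Theorem 3). An optimal solution with polynomial support can therefore be found in polynomial time.

Deleting trips never increases the length of a chain or the cost of a duty, so it suffices to cover each trip at least once. A *fractional cover* of $S\subseteq N$ is a vector $y\ge0$ on duties with $\sum_{p\ni j}y_p\ge1$ for all $j\in S$. We write $c(y)$ for its cost and $y(\Omega_k)$ for its weight at depot $k$.

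We measure progress with an auxiliary problem that has no depots and instead charges a price $F$ per chain.

**Problem CH$_F(S)$**

$$\text{Minimize }\sum_C (F+\ell(C))\,x_C\quad\text{subject to}\quad\sum_{C\ni j}x_C\ge1\ \ (j\in S),\qquad x\ge0.$$

Denote its value by $\Phi_F(S)$. This is a minimum cost flow problem with unit lower bounds on the trips. Hence the optimum is attained by a partition of $S$ into chains, which can be computed in polynomial time. The value is nondecreasing in $F$, and $\Phi_{2F}(S)\le2\Phi_F(S)$.

We will also use an elementary fact. Every family of intervals of a chain has a subfamily with the same union in which no trip, and hence no arc, occurs more than twice.

## 2. REDUCTION TO TRIPS OF ONE SCALE

Discard the depots with $r_k=0$, and let $\Lambda=v(\mathbf{LP})$. If this value is zero, let $\Lambda$ be a small positive number, to be specified in Section 5. In Sections 2–5 we add the *charge*
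$$f_k=\Lambda/(mr_k)$$
to the cost of every arc leaving depot $k$. The triangle inequality is preserved, and an optimal solution of the original **LP** now costs at most $2\Lambda$. Charges let us control the fleet: a weighted family of duties with total charge at most $t\Lambda/m$ has weight at most $tr_k$ at each depot $k$.

The *home* $k(j)$ of trip $j$ is a depot that minimizes $c_{n+k,j}+c_{j,n+k}$, and $\rho_j$ denotes this minimum. Thus
$$0<f_{k(j)}\le\rho_j\le c_p\quad\text{for every duty }p\ni j.$$

**Proposition 1.** *Suppose that $\rho_j\le B$ for all $j\in S$, and let $F=m^2B$. Then $S$ can be covered, in polynomial time, by duties of total cost at most $\Phi_F(S)$ and total charge at most $\Phi_F(S)/m$.*

**Proof.** Consider a chain $C$ of an optimal partition. Let $j$ be its first trip and $j'$ its last trip with home $k(j)$. Serve the interval from $j$ to $j'$ from that depot. This costs at most the length of the interval plus $\rho_j+\rho_{j'}$. Repeat on the rest of $C$. No depot is used twice, so the total cost is at most $\ell(C)+2mB\le\ell(C)+F$, and the total charge is at most $mB=F/m$. ∎

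A *band* is a nonempty set of the form $\{j: B/m^2<\rho_j\le B\}$, where $B$ is an integer power of $m^2$. The bands can be treated separately at the loss of a constant factor.

**Proposition 2.** *In polynomial time one can find, for every band $S$, a fractional cover $y^S$ of $S$ by duties contained in $S$, such that*
$$\sum_S c(y^S)\le88\Lambda,\qquad \sum_Sy^S(\Omega_k)\le22r_k\quad\text{for all }k.$$

**Proof.** We split each duty $p$ of the optimal fractional solution in two steps.

*Step 1.* Call two trips $j\prec j'$ of a duty a *wide pair* if they have the same home and the interval from $j$ to $j'$ has length $d>2m(\rho_j+\rho_{j'})$. By the triangle inequality through the common home, $c_{jj'}\le\rho_j+\rho_{j'}<d/4$. In particular, some trips lie strictly between $j$ and $j'$.

While the current duty has a wide pair, choose one with the fewest trips in between. Remove these trips and make them a new duty of depot $k(j)$. The new duty has no wide pair, costs at most $5d/4$, and has charge at most $d/(2m)$. The cost of the current duty falls by at least $3d/4$, so the lengths $d$ add up to at most $4c_p/3$. We end with duties without wide pairs, of total cost at most $2c_p$. The new ones have total charge at most $c_p/m$.

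*Step 2.* Let $q$ be one of the duties obtained. For each depot $k$ and each $h=2^{-t}c_q/m^2$, $t=0,1,\dots$, remove from $q$ the trips with home $k$ and $h/2<\rho_j\le h$. If there are any, make them a new duty of depot $k$. Since $q$ has no wide pair, this duty costs at most $4mh+2h\le5mh$. Its charge is at most $h$. Summing over $k$ and $t$, the new duties cost at most $10c_q$ and have charge at most $2c_q/m$. The trips left in $q$ satisfy $c_q/m^2<\rho_j\le c_q$.

We have now split $p$ into duties of total cost at most $22c_p$. At most one of them is the remnant of $p$ at its original depot, and the others have total charge at most $5c_p/m$. Give all of them weight $y_p$. The resulting fractional cover of $N$ costs at most $44\Lambda$ and has weight at most $r_k+10r_k$ at depot $k$.

Within each of its duties, the values $\rho_j$ differ by a factor less than $m^2$. Each duty therefore meets at most two bands. Splitting it between them at most doubles both bounds. ∎

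## 3. STRAIGHT DUTIES

Let $C_1,\dots,C_w$ be a partition of $S$ into chains. A duty $q$ contained in $S$ is *straight* if each nonempty intersection $q\cap C_i$ is an interval both of $q$ and of $C_i$. A straight duty never comes back to a chain that it has left.

**Proposition 3.** *Let $y$ be a fractional cover of $S$ by duties contained in $S$, with $c(y)\le L$. Let $F>0$, and let $C_1,\dots,C_w$ be a partition attaining $\Phi=\Phi_F(S)$. In polynomial time one can find $G\subseteq S$ and a fractional cover $z$ of $G$ by straight duties such that*
$$z(\Omega_k)\le64\,y(\Omega_k)\ \text{ for all }k,\qquad c(z)\le64L+2\Phi,\qquad \Phi_F(S\setminus G)\le\Phi/4+4L.$$

**Proof.** Suppose that a duty $p$ with $y_p>0$ meets $C_i$. The first and last common trips delimit an interval $P_{pi}$ of $p$, called a *span*, and an interval $I_{pi}$ of $C_i$, called a *segment*. A vehicle performing $p$ may follow the segment instead of the span. Let $\alpha_{pi}$ be the weight of the vehicles that do so, and consider the following problem.

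**Problem ST**

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{C\subseteq S}(F+\ell(C))\,x_C\\
\text{subject to}\quad&\sum_{C\ni j}x_C+\sum_{(p,i):\,j\in I_{pi}}\alpha_{pi}\ge1&&\text{for all }j\in S, &&(1)\\
&\sum_{i:\,j\in P_{pi}}\alpha_{pi}\le32y_p&&\text{for all }p\text{ and }j\in p, &&(2)\\
&x,\alpha\ge0.
\end{aligned}
$$

Writing $x$ as a flow gives a linear program of polynomial size. We first show that
$$v(\mathbf{ST})\le\Phi/8+2L.\tag3$$

Dualize (1) with multipliers $u\ge0$, and write $u(D)=\sum_{j\in D}u_j$. By linear programming duality, it is enough to prove the following. If $u(C)\le F+\ell(C)$ for all chains $C\subseteq S$, then some $\alpha\ge0$ satisfies (2) and
$$\sum_{p,i}\alpha_{pi}\,u(I_{pi})\ge u(S)-\Phi/8-2L.\tag4$$

*A clock on the chains.* Let $\pi_j$ be the maximum of $u(C)-\ell(C)$ over the chains in $S$ that end at $j$. Then $u_j\le\pi_j\le F$, and for $j\prec j'$ the slack $\pi_{j'}-\pi_j+c_{jj'}-u_{j'}$ is nonnegative. For a chain $D$ from $j$ to $j'$, define
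$$\tau(D)=\pi_{j'}-\pi_j+u_j+\ell(D).$$
This equals $u(D)$ plus the sum of the slacks on the arcs of $D$. So $\tau$ is a sum of nonnegative terms over trips and arcs, and $\tau(D)\ge u(D)$. Moreover, $\tau(C_i)\le F+\ell(C_i)$. Since a span and its segment have the same ends,
$$\tau(I_{pi})\ \ge\ \tau(I_{pi})-\ell(I_{pi})\ =\ \tau(P_{pi})-\ell(P_{pi})\ \ge\ u(P_{pi})-\ell(P_{pi}).\tag5$$

*Slow trips.* Call an interval $D$ of some $C_i$ *slow* if $u(D)<\tau(D)/16$, and let $R$ be the union of the slow intervals. Cover $R$ by slow intervals with overlap at most two. This gives
$$u(R)\le\frac2{16}\sum_i\tau(C_i)\le\Phi/8.$$

For each $p$, consider the spans $P_{pi}$ such that $p\cap C_i\not\subseteq R$. They cover $p\setminus R$. Keep a subfamily with the same union and overlap at most two. Set $\alpha_{pi}=16y_p$ on this subfamily and $\alpha_{pi}=0$ elsewhere, so that (2) holds.

The corresponding segments contain a trip outside $R$, so they are not slow. By (5),
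$$\sum_i\alpha_{pi}\,u(I_{pi})\ge y_p\bigl(u(p\setminus R)-2\ell(p)\bigr).$$
Because $y$ covers $S$, the sum over $p$ is at least $u(S\setminus R)-2L$. This proves (4), and hence (3).

*Construction of $G$ and $z$.* Take an optimal solution $(x,\alpha)$ of **ST**. Let $G$ consist of the trips for which the second sum in (1) is at least $1/2$. Then $2x$ covers $S\setminus G$, and (3) gives the bound on $\Phi_F(S\setminus G)$.

Double $\alpha$, so that the segments cover each trip of $G$ with weight at least 1. Then decrease the coordinates of $\alpha$, one at a time, as far as this property allows. Now every segment of positive weight contains a *tight* trip, that is, a trip of $G$ covered with weight exactly 1. A segment of positive weight through a trip $j$ must contain the nearest tight trip at or before $j$, or the nearest one at or after $j$. So every trip is covered with weight at most 2, and
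$$\sum_{p,i}\alpha_{pi}\,\ell(I_{pi})\le2\sum_i\ell(C_i)\le2\Phi.$$

For fixed $p$, the vector $(\alpha_{pi}/(64y_p))_i$ puts weight at most 1 on the spans through each trip of $p$. Interval matrices are totally unimodular. This vector is therefore a convex combination of polynomially many families of pairwise disjoint spans.

For each nonempty family, concatenate the corresponding segments in the order of their spans and keep the depot of $p$. The result is a straight duty, of cost at most $c_p$ plus the lengths of its segments. Give it weight $64y_p$ times the coefficient of the family. These duties form the required cover $z$. ∎

## 4. SAMPLING STRAIGHT DUTIES

A sample of straight duties may miss many trips. We show that the missed trips fit on few chains of small total length, however large $n$ is.

**Proposition 4.** *Let $C_1,\dots,C_w$ partition $S\ne\emptyset$, and let $z$ be a fractional cover of $G\subseteq S$ by straight duties. Put $Z=\sum_qz_q$ and $M=Z+w$. Let $0<\varepsilon\le1$ and $\lambda\ge16\ln(20/\varepsilon)$. Select each duty $q$ independently with probability $\min\{1,\lambda z_q\}$, and let $H$ be the set of trips of $G$ left uncovered. Then, for every $F\ge0$,*
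$$\mathbb E\,\Phi_F(H)\le2\varepsilon FM+2\sum_i\ell(C_i)+4c(z).$$

**Proof.** We express the task of covering $H$ as a flow problem, encode its cuts by patterns, and count the patterns.

*The network.* Represent each $j\in S$ by an arc $(j^-,j^+)$ of infinite capacity. Its lower bound is 1 if $j\in H$ and 0 otherwise. Add the following arcs, keeping parallel arcs distinct:

- an arc $(j^+,j'^-)$ of capacity 2 for each pair of consecutive trips $j,j'$ of a chain $C_i$;
- an arc $(j^+,j'^-)$ of capacity $4z_q$ for each pair of consecutive trips $j,j'$ of a duty $q$;
- arcs of infinite capacity from a source to every $j^-$ and from every $j^+$ to a sink.

Each $C_i$ and each $q$ is now a path in this acyclic network. Let $\mu$ be the minimum value of a feasible flow. Decomposing such a flow into paths gives a fractional chain cover of $H$, so
$$\Phi_F(H)\le F\mu+2\sum_i\ell(C_i)+4c(z).$$
It remains to show that $\mathbb E\mu\le2\varepsilon M$.

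*Cells and patterns.* Whenever $q$ meets $C_i$, with first and last common trips $j$ and $j'$, place two *markers* of weight $z_q$ on $C_i$, at $j^-$ and $j'^+$. For $j\in C_i$, let $g(j)$ be the total weight of the markers on $C_i$ up to and including node $j^-$. Group the trips of $G\cap C_i$ into *cells* according to the value of $\lfloor2g(j)\rfloor$. The first trip of a cell is its *leader*.

The duties containing the leader have weight at least 1. Those among them that miss another trip of the cell have a marker between the leader and the last trip of the cell, so their weight is less than $1/2$. Hence:

$$\text{the duties that contain the whole of a given cell have weight more than }1/2.\tag6$$

A *pattern of size $a$* consists of a set $I$ of $a$ chains and one cell on each of them. It assigns a bit to every marker on these chains. The bit is 0 up to and including $j^-$, where $j$ is the leader of the chosen cell, and it is 1 afterward.

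For $J\subseteq I$ and a duty $q$, form a word as follows. Start with the letter 0, and append the bits of the markers of $q$ on the chains in $J$, in their order along $q$. A *change* is a pair of adjacent unequal letters. Define
$$V(J)=\sum_qz_q\cdot(\text{number of changes in the word of }q).$$
Deleting letters creates no additional changes, so $V(J)\le V(I)$. Call the pattern *admissible* if

1. $V(I)\le Z+2a$, and
2. the duties that contain at least one of its cells have total weight at least $a/4$.

Admissibility does not depend on the sample. A pattern is *missed* if none of the duties in condition 2 is selected. An admissible pattern is missed with probability at most $e^{-\lambda a/4}$.

*If $\mu>0$, some admissible pattern of size at least $\mu$ is missed.* We use the minimum flow theorem (Ford and Fulkerson 1962). It states that $\mu$ is the maximum, over node sets $X$ containing the source but not the sink, of the lower bounds on the arcs leaving $X$ minus the capacities of the arcs entering $X$.

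Take a maximizing $X$. Label its nodes 0 and all other nodes 1. Call an arc a *descent* if it goes from label 1 to label 0, and an *ascent* if it goes from 0 to 1. No arc $(j^-,j^+)$ is a descent, since these arcs have infinite capacity. Let $b_i$ and $d_q$ be the numbers of descents on $C_i$ and on $q$, and put $D=\sum_qz_qd_q$. If $h$ trips of $H$ are ascents, then
$$\mu=h-2\sum_ib_i-4D.$$

A chain with $b_i\ge1$ has at most $b_i+1\le2b_i$ ascents. Let $I$ be the set of chains that have no descent and have an ascent at a trip $j_i\in H$. This is the only ascent on such a chain. It follows that
$$a=|I|\ge\mu+4D.$$
In particular, $a\ge\mu$ and $D\le a/4$. Consider the pattern formed by the cells of the trips $j_i$. It is missed, because each $j_i$ is uncovered.

If the markers carried their labels instead of their bits, the word of $q$ would have at most $2d_q+1$ changes. On each chain of $I$, labels and bits differ on markers of total weight less than $1/2$. Altering one letter creates at most two changes. Therefore
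$$V(I)\le Z+2D+a\le Z+2a.$$
Next, $q$ has at most $d_q+1$ ascents, so it contains at most $d_q+1$ of the chosen cells. By (6), the duties containing at least one of these cells have weight at least $a/2-D\ge a/4$. The pattern is thus admissible.

*There are at most $(20M/a)^{3a}$ admissible patterns of size $a$.* Fix $I$. For a pattern on $I$, let $g_i$ be the weight of the markers on $C_i$ with bit 0. This is the value of $g$ at the chosen leader, so $\lfloor2g_i\rfloor$ identifies the chosen cell.

Let $i\in J\subseteq I$. Because $q$ is straight, its two markers on $C_i$ are adjacent in its word for $J$. *Predict* that both have the bit of the letter just before them. Let $\hat g_i(J)$ be the weight of the markers on $C_i$ predicted to be 0. This number depends only on the cells chosen on the chains in $J\setminus\{i\}$.

If a marker of $q$ on $C_i$ is mispredicted, then a change in the word of $q$ ends at one of these two markers. Each change therefore accounts for at most two mispredicted markers, and
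$$\sum_{i\in J}|g_i-\hat g_i(J)|\le2V(J)\le2V(I).\tag7$$

For an ordering $\sigma=(i_1,\dots,i_a)$ of $I$, put $J_s=\{i_1,\dots,i_s\}$ and
$$\xi_s=\lfloor2g_{i_s}\rfloor-\lfloor2\hat g_{i_s}(J_s)\rfloor,\qquad Q_\sigma=\prod_{s=1}^a\frac1{3(1+|\xi_s|)^2}.$$
For fixed $\sigma$, the integers $\xi_1,\dots,\xi_a$ determine the cells one after another. Since $\sum_{\xi\in\mathbb Z}(1+|\xi|)^{-2}<3$, the sum of $Q_\sigma$ over all patterns on $I$ is at most 1.

Now fix an admissible pattern and choose $\sigma$ uniformly at random. Given $J_s$, the chain $i_s$ is uniform in $J_s$. By (7) and $s\le a\le w$,
$$1+\mathbb E_\sigma|\xi_s|\le2+\frac{4(Z+2a)}s\le\frac{10M}s.$$
Two applications of Jensen's inequality give
$$\mathbb E_\sigma Q_\sigma\ge\exp(\mathbb E_\sigma\ln Q_\sigma)\ge\frac{(a!)^2}{(300M^2)^a}\ge\left(\frac{a^2}{300e^2M^2}\right)^a.$$
These expectations add up to at most 1. So there are at most $(300e^2M^2/a^2)^a$ admissible patterns on $I$. There are at most $(eM/a)^a$ choices of $I$, and $300e^3<20^3$. The count follows.

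*The union bound.* For $a\ge\varepsilon M$, the probability that some admissible pattern of size $a$ is missed is at most
$$(20/\varepsilon)^{3a}e^{-\lambda a/4}\le(\varepsilon/20)^a.$$
Since $M\ge1$, we conclude that
$$\mathbb E\mu\le\varepsilon M+\sum_{a\ge1}a(\varepsilon/20)^a\le2\varepsilon M.\qquad∎$$

## 5. THE ROUNDING ALGORITHM

**Theorem 1.** *There is an absolute constant $\gamma$ with the following property. Consider an instance with $m\ge2$ depots that satisfies transitivity and the triangle inequality, and for which* **LP** *is feasible. In expected polynomial time one can find a schedule that costs at most $\gamma\log^2m\cdot v(\mathbf{LP})$ and uses at most $\gamma r_k\log^2m$ vehicles of each depot $k$. In particular, if $r_k\ge n$ for all $k$, the schedule is feasible and*
$$v(\mathbf{MDVSP})\le\gamma\log^2m\cdot v(\mathbf{LP}).$$

**Proof.** Put
$$T=\lceil4\log_2m\rceil,\qquad\varepsilon=m^{-4},\qquad\lambda=\lceil16\ln(20/\varepsilon)\rceil.$$
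Apply Proposition 2. Consider a band $S_0$ with upper limit $B$ and fractional cover $y$ of cost $L$. Let
$$F_t=2^tB/m^2,\qquad F^*=m^2B,$$
so that $\varepsilon F^*=F_0$ and $F_T\ge F^*$. For $t=0,\dots,T-1$, as long as $S_t$ is nonempty, do the following.

1. Restrict the duties of $y$ to $S_t$ and apply Proposition 3 with price $F_t$. Obtain $G_t$ and $z^t$, and set $S_{t+1}=S_t\setminus G_t$.
2. Sample from $z^t$ as in Proposition 4. Let $H_t$ be the uncovered part of $G_t$.
3. Cover $H_t$ by Proposition 1.

Finally, cover $S_T$ by Proposition 1. After all bands have been treated, delete repeated trips. Note that the sets $S_t$ and the covers $z^t$ do not depend on the random choices.

Every duty of $y$ costs more than $F_0$, so $y$ has total weight at most $L/F_0$. Regarding its duties as chains gives $\Phi_{F_0}(S_0)\le2L$. If $\Phi_{F_t}(S_t)\le16L$, then Proposition 3 gives
$$\Phi_{F_{t+1}}(S_{t+1})\le2\Phi_{F_t}(S_{t+1})\le2(4L+4L)=16L.$$
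Thus $\Phi_{F_t}(S_t)\le16L$ for every $t$, and in particular $\Phi_{F^*}(S_T)\le16L$. In each round it follows that
$$w\le16L/F_0,\qquad Z\le64L/F_0,\qquad\sum_i\ell(C_i)\le16L,\qquad c(z^t)\le96L.$$
Proposition 4, with price $F^*$, now yields
$$\mathbb E\,\Phi_{F^*}(H_t)\le160L+32L+384L=576L.$$

Let $Y$ be the sum of the values $\Phi_{F^*}(H_t)$ and $\Phi_{F^*}(S_T)$ over all rounds and bands. Then $\mathbb EY\le88(576T+16)\Lambda$. The duties supplied by Proposition 1 cost at most $Y$ and have charge at most $Y/m$. At most $(Y/\Lambda)r_k$ of them therefore use depot $k$.

The sampled duties have expected cost at most $88\cdot96\,\lambda T\Lambda$. The number sampled at depot $k$ is a sum of independent indicators, with mean at most
$$\mu_k=22\cdot64\,\lambda Tr_k.$$
By the Chernoff bound, it exceeds $2\mu_k$ with probability at most $e^{-\mu_k/3}\le1/(4m)$. By Markov's inequality, $Y$ and the cost of the sample each exceed four times their stated bounds with probability at most $1/4$.

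With probability at least $1/4$, none of these events occurs. The cost is then $O(\lambda T)\Lambda$, and depot $k$ supplies $O(\lambda T)r_k$ vehicles, where $\lambda T=O(\log^2m)$. These conditions can be checked, so we repeat the sampling until they hold. Removing the charges only lowers the cost.

If $v(\mathbf{LP})=0$, choose $\Lambda$ so that $\gamma\Lambda\log^2m$ is below every positive original arc cost. The schedule then has original cost zero. ∎

A subset $R$ of a poset is *convex* if $j\prec j'\prec j''$ and $j,j''\in R$ imply $j'\in R$.

**Corollary 1.** *Let $R_1,\dots,R_m$, $m\ge2$, be convex sets that cover a finite poset, and allow only chains contained in some $R_k$. The least number of allowed chains covering the poset is at most $\gamma\log^2m$ times the least weight of a fractional cover by allowed chains.*

**Proof.** Treat the $n$ elements as trips. Number them along a linear extension, and let trip $j$ start and end at time $j$. Let the travel time from $j$ to another trip $j'$ be 0 if $j\prec j'$, and $n$ otherwise. This realizes the given order. Set $r_k=n$, give cost 0 to all arcs between trips, and put
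$$c_{n+k,j}=\begin{cases}1&\text{if }j'\preceq j\text{ for some }j'\in R_k,\\n+1&\text{otherwise,}\end{cases}\qquad c_{j,n+k}=\begin{cases}0&\text{if }j\preceq j'\text{ for some }j'\in R_k,\\n+1&\text{otherwise.}\end{cases}$$
The triangle inequality follows from transitivity. By convexity, a duty of depot $k$ costs 1 if it is contained in $R_k$, and more than $n$ otherwise. A duty of the second kind can be replaced by singletons at lower cost. Theorem 1 now gives the result. ∎

Convexity is essential. Take a single chain with one element for each subset of $\{1,\dots,m\}$ of size $\lceil m/2\rceil$, and let $R_k$ consist of the subsets that contain $k$. The fractional optimum is at most 2, while more than $m/2$ allowed chains are needed.

## 6. WORST-CASE ANALYSIS

We first show that the factor in Theorem 1 must grow with $m$, for the column generation bound and, unless P = NP, for any polynomial algorithm.

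**Theorem 2.** *There is a constant $\delta>0$ such that the following holds for every sufficiently large $m$. Among the instances with $m$ depots that satisfy transitivity and the triangle inequality and have $r_k=n$ for all $k$:*

i. *some instance has $v(\mathbf{MDVSP})\ge\delta\log m\cdot v(\mathbf{LP})>0$;*

ii. *it is NP-hard to approximate $v(\mathbf{MDVSP})$ within a factor $\delta\log m$.*

**Proof.** *The starting problem.* Take a 3CNF formula in which each clause has three distinct variables and each variable occurs in five clauses. For an integer $s$, form a bipartite graph on the set $U$ of $s$-tuples of clauses and the set $U'$ of $s$-tuples of variables. Two tuples are adjacent if each variable occurs in the corresponding clause.

A label for a vertex of $U$ specifies a satisfying assignment for each of its clauses separately. These labels are indexed by a set $A$ of size $7^s$. The labels for $U'$ form the set $A'=\{0,1\}^s$, disjoint from $A$. Restriction defines a map $\pi_e:A\to A'$ for each edge $e$. A labeling *satisfies* $e$ if $\pi_e$ maps the label of one end to that of the other.

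By Feige (1998) and Raz (1998), there is $\eta>0$ with the following property. For every fixed $s$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than a fraction $2^{-\eta s}$ of them. The reduction maps every unsatisfiable formula to an instance of the second kind.

Replace each vertex of $U$ by $3^s$ copies and each vertex of $U'$ by $5^s$ copies, joining all copies of adjacent vertices. The optimal fraction is unchanged, and the graph becomes regular of degree $d=15^s$. Color its edges with $d$ colors so that each color class is a perfect matching. Choose $s$ large enough that $2^{-\eta s}<1/(2s^2)$.

*A grid.* Put $\theta=|A|+|A'|$ and $Q=12\theta d\,2^s$. Consider the grid $\{1,\dots,Q\}^\theta$, with coordinate directions indexed by $A\cup A'$. It has $\theta Q^{\theta-1}$ axis-parallel lines.

For a set $\mathcal L$ of lines, let $T(x)$ be the set of directions of the lines of $\mathcal L$ through $x$. Given a map $\pi:A\to A'$, call $x$ *bad* if $|T(x)|\le s$ and there is no $a\in T(x)\cap A$ with $\pi(a)\in T(x)$.

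We give each point $x$ a color $\chi(x)$ and a set $Y(x)\subseteq A'$, and we write
$$D_\pi(x)=\pi^{-1}(Y(x))\cup(A'\setminus Y(x)).$$
This set is never empty. We require the following property.

> (∗) For every $\mathcal L$, every $\pi$ and every color, if at least a quarter of the points are bad, then some point $x$ of that color has $T(x)\cap D_\pi(x)=\emptyset$.

Choose all $\chi(x)$ and $Y(x)$ independently and uniformly. At a bad point, the sets $\pi(T(x)\cap A)$ and $T(x)\cap A'$ are disjoint and have at most $s$ elements in all. With probability at least $2^{-s}/d$, the point has the prescribed color and $Y(x)$ avoids the first set and contains the second. In that case $T(x)\cap D_\pi(x)=\emptyset$.

One choice of $\mathcal L$, $\pi$ and color therefore violates (∗) with probability at most
$$\exp\bigl(-Q^\theta2^{-s}/(4d)\bigr)=\exp(-3\theta Q^{\theta-1}).$$
There are at most $2^{\theta Q^{\theta-1}}\theta^\theta d<\exp(3\theta Q^{\theta-1})$ such choices. So an assignment satisfying (∗) exists. It depends only on $s$ and can be found by enumeration in constant time.

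*The instance.* The trips are the pairs $(e,x)$ such that edge $e$ has color $\chi(x)$. A *track* is specified by a vertex $u$ and a line whose direction $a$ is a label for $u$. It consists of the trips $(e,x)$ such that $u$ is an end of $e$, the point $x$ is on the line, and $a\in D_{\pi_e}(x)$.

A track has at most one trip at each point, and we order its trips by increasing coordinate. Let $\prec$ be the transitive closure of these orders. It is acyclic, because the sum of the coordinates increases along every track. Each trip lies on some track, and on at most one track of each direction.

Let $h_a(x)$ be the sum of the coordinates of $x$ other than coordinate $a$. Let $R_{a,h}$ be the union of the tracks of direction $a$ on whose line $h_a=h$. A step along a track leaves $h_a$ unchanged if its direction is $a$, and strictly increases $h_a$ otherwise. Hence every sequence of steps between two trips of $R_{a,h}$ stays on a single track of direction $a$. It follows that $R_{a,h}$ is convex and that each chain in it lies on one track.

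Apply the construction in the proof of Corollary 1 to these sets. It has at most $\theta^2Q=2^{O(s)}$ depots and polynomial size for fixed $s$. Its optimal value is the least number of tracks that cover all trips. Put
$$\nu=|U\cup U'|\,Q^{\theta-1}.$$

*The relaxation has value at most $\nu$.* Give each vertex of $U'$ the uniform distribution on its labels. For a vertex of $U$, choose for each of its clauses, independently and uniformly, one of the four assignments that make an odd number of its literals true. Every $\pi_e$ maps this distribution to the uniform one.

Weight each track by the probability of its direction at its vertex. The total weight is $\nu$. Trip $(e,x)$ is covered with weight
$$\frac{|Y(x)|}{|A'|}+\frac{|A'\setminus Y(x)|}{|A'|}=1.$$
Thus $v(\mathbf{LP})\le\nu$ for every formula.

*If a labeling satisfies all edges, $\nu$ tracks suffice.* Take at each vertex all the tracks in the direction of its label. For every trip $(e,x)$, the label of one end of $e$ lies in $D_{\pi_e}(x)$, so the trip is covered.

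*In instances of the second kind, more than $s\nu/8$ tracks are needed.* Suppose that at most $s\nu/8$ tracks cover all trips. Let $T_u(x)$ be the set of directions of the chosen tracks of vertex $u$ whose line passes through $x$. The average of $|T_u(x)|$ over $u$ and $x$ is at most $s/8$. By regularity, for a uniformly random edge $e=uu'$ and point $x$,
$$\Pr\bigl(|T_u(x)\cup T_{u'}(x)|>s\bigr)\le1/4.$$

For a fixed edge $e=uu'$, apply (∗) to $\pi_e$, the color of $e$, and the lines of the chosen tracks of $u$ and $u'$. Fewer than a quarter of the points are bad, since otherwise some trip $(e,x)$ would be uncovered.

Consequently there is a point $x$ at which, for at least half of the edges, the two lists $T_u(x)$ and $T_{u'}(x)$ have size at most $s$ and contain a pair of labels satisfying the edge. Label each vertex with a random member of its list at $x$, or arbitrarily if the list is empty. In expectation this satisfies a fraction at least $1/(2s^2)>2^{-\eta s}$ of the edges, a contradiction.

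The integrality gap and the hardness factor are therefore at least $s/8$. Given a large $m$, take the largest $s$ with $\theta^2Q\le m$ and duplicate depots until there are $m$ of them. Then $s=\Omega(\log m)$. ∎

The instances in Theorem 4 of Ribeiro and Soumis (1994), on which the additive bound is arbitrarily bad, violate the triangle inequality. That inequality does not bring the additive bound $z_{\rm ADD}$ close to the column generation bound. Recall that $z_{\rm ADD}$ starts from the assignment relaxation, in which a vehicle may end at another depot provided each depot receives as many vehicles as it sends. It then adds the reduced cost of a cheapest duty through some trip, as long as one such cost is positive.

**Theorem 3.** *For every $m\ge2$ there are instances satisfying transitivity and the triangle inequality, with $r_k=n$, on which $v(\mathbf{LP})=v(\mathbf{MDVSP})$ and $z_{\rm ADD}/v(\mathbf{MDVSP})$ is arbitrarily close to $1/m$.*

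**Proof.** Put the depots at the nodes of a directed cycle of $m$ streets, each with unit length and unit travel time. On each street, schedule $q$ trips during $[0,1]$, and one trip during $[t,t+1]$ for each $t=1,\dots,m-1$. The cost is the distance traveled.

Every duty costs at least $m$, and the $qm$ early trips are pairwise incompatible. So $v(\mathbf{LP})\ge qm^2$. From each depot, one vehicle can perform an early trip and continue around the cycle without running empty. These $m$ duties cover all the late trips. Serving the other early trips singly gives a schedule of cost $qm^2$.

In the assignment relaxation, the vehicles serving the other early trips can stop at the next depot. There is then no empty running, and the optimal value is $qm+m(m-1)$. By symmetry among the early trips, every trip lies on a duty that returns to its own depot and is part of some optimal assignment solution. By complementary slackness, that duty has reduced cost zero for every optimal dual solution. All the shortest path bounds vanish, and
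$$z_{\rm ADD}=qm+m(m-1).$$
Now let $q\to\infty$. ∎

## 7. CONCLUSIONS

For transitive compatibility, asymmetric costs with the triangle inequality, and unlimited fleets, the worst-case integrality gap of the column generation bound lies between $\Omega(\log m)$ and $O(\log^2m)$. Unless P = NP, the best factor attainable by a polynomial algorithm is at least $\Omega(\log m)$, and our randomized algorithm attains $O(\log^2m)$. The additive bound can lose a factor close to $m$. These results give a quantitative form to the suggestion of Ribeiro and Soumis that the order structure of the columns strengthens the relaxation. They are asymptotic, with large constants, and they do not account for the very small gaps observed with few depots.

We have not closed the remaining factor $\log m$. One logarithm comes from the sampling rate, and the other from the number of rounds of Proposition 3. It would be enough to make almost all trips coverable, at constant loss, by duties that are straight for a single partition. When depot capacities are binding, Theorem 1 exceeds them by a factor $O(\log^2m)$, and it gives no guarantee for schedules that must respect them exactly.
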